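# Which Strongly Connected Components Are Prime? Cascade Decompositions of SETAFs under Preferred Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

The preferred extensions of an argumentation framework with collective attacks (SETAF) can be computed one strongly connected component (SCC) at a time. We ask whether an SCC can itself be replaced by a cascade of smaller ones, so that the replacement is correct in every context, including contexts with undecided arguments. If an extension may be represented several times, two-cycles always suffice. If the correspondence must be one-to-one, SCC size yields a hierarchy that is strict at every level. For symmetric Dung frameworks without self-attacks, in which every argument can be attacked from outside, the obstructions are exactly the prime graphs of modular decomposition. We also determine the worst-case cost of removing collective attacks by one-to-one replacement. A component with $k$ arguments requires Dung-style SCCs of size $\Theta(k^d)$ if tails have size at most a fixed $d\ge2$, and of size $2^{k\pm O(\log k)}$ in general. These lower bounds are unconditional and allow any number of auxiliary arguments.

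## 1 Introduction

Dung's argumentation frameworks (AFs) (Dung 1995) are often evaluated along their strongly connected components, as justified by SCC-recursiveness (Baroni, Giacomin, and Guida 2005). Dvořák, König, Ulbricht, and Woltran (2022; 2024) extended this principle to the SETAFs of Nielsen and Parsons (2006). They found that an undecided argument in an earlier SCC can *mitigate* an attack inside a later one: the attack must still be countered, but it cannot be used for defense. They also showed that preferred extensions can be verified in time $2^k\cdot\mathrm{poly}$ when all SCCs have at most $k$ arguments. Splitting techniques for collective attacks have been developed since (Buraglio, Dvořák, and Woltran 2026; Berthold et al. 2026).

This line of work starts from the components that the framework happens to have. We ask whether they can be broken up further. *Can an SCC be replaced by a cascade of smaller SCCs, without touching the rest of the framework?* The question is modelled on the cascade decomposition of automata (Krohn and Rhodes 1965).

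The closest earlier work concerns input/output behavior. Baroni et al. (2014) study when one part of an AF can be exchanged for another, and Giacomin, Linsbichler, and Woltran (2016) characterize the behaviors that AFs can realize; see also Dyrkolbotn (2014) and Cramer and Dauphin (2020). Translations from SETAFs to AFs are known as well (Polberg 2017; Flouris and Bikakis 2019). These results tell us when a realization exists. To our knowledge, the size of the SCCs that it must contain has not been studied.

The answer depends on whether the replacement is *faithful*, that is, one-to-one on extensions (cf. Dvořák and Woltran 2011). All results concern finite frameworks, preferred semantics, and replacements that work in every context.

- We introduce replacements in Section 2 and decompose symmetric components along homogeneous sets in Section 3.
- We replace any component with $k$ arguments, in general not faithfully, by an AF of size $2^k\cdot\mathrm{poly}$ whose SCCs have at most two arguments (Section 4).
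- We show that a faithful cascade has to resolve a prime conflict graph within a single SCC. This gives an exact answer for the symmetric components of Section 3 (Section 5).
- For every $k\ge2$ we give a component with $k$ arguments that has no faithful replacement with smaller SCCs. We then prove the bounds $\Theta(k^d)$ and $2^{k\pm O(\log k)}$ for faithful replacement by AFs (Section 6).
- We show that giving up faithfulness can cost exponentially many duplicates, and that the obstructions disappear if no input is undecided (Section 7).

## 2 Background

A SETAF is a pair $(A,R)$, where $A$ is a finite set of arguments and $R$ is a set of attacks $(T,h)$ with *tail* $\emptyset\ne T\subseteq A$ and *head* $h\in A$. Its SCCs are those of the primal graph, which has an edge from $t$ to $h$ whenever $(T,h)\in R$ and $t\in T$.

We use the labels $1$ (accepted), $0$ (defeated), and $\mathsf u$ (undecided). The order $\sqsubseteq$ is given by $\mathsf u\sqsubset0$ and $\mathsf u\sqsubset1$, and extends pointwise to labelings. "Above" and "below" always refer to this order. Two labelings are *compatible* if they have a common upper bound. We write $\mathrm{in}(p)=p^{-1}(1)$.

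The connectives are Kleene's: $\wedge$ and $\vee$ are minimum and maximum for $0<\mathsf u<1$, and $\neg$ swaps $0$ and $1$. All three are $\sqsubseteq$-monotone. Empty conjunctions are $1$ and empty disjunctions are $0$.

Following Baroni et al. (2014), we view a part of a framework as a device with inputs.

**Definition 2.1 (Module).** A *module* $M=(I,A,R)$ consists of disjoint finite sets $I$ of *inputs* and $A$ of *arguments*, and a set $R$ of attacks $(T,h)$ with $\emptyset\ne T\subseteq I\cup A$ and $h\in A$. It is an *AF-module* if all tails are singletons. Its SCCs are those of the primal graph on $A$, and its *width* is the size of its largest SCC.

For labelings $x$ of $I$ and $p$ of $A$, let
$$\Phi_x(p)(h)=\neg\bigvee_{(T,h)\in R}\ \bigwedge_{t\in T}(x\cup p)(t).$$
We call $p$ *admissible at $x$* if $p\sqsubseteq\Phi_x(p)$, and *complete at $x$* if equality holds. If $p$ is admissible at $x$, then $\mathrm{in}(p)$ is an *admissible set at $x$*. The maximal admissible labelings are the *outcomes* at $x$, and they form the set $P_M(x)$.

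For $I=\emptyset$ we obtain the usual admissible sets, and outcomes correspond to preferred extensions. Inputs labeled $\mathsf u$ give rise to the provisionally defeated arguments and mitigated attacks of Dvořák et al. (2022). The next two lemmas restate standard facts in this notation.

**Lemma 2.2.** *Let $x\sqsubseteq y$.*

1. *A labeling admissible at $x$ is admissible at $y$ and lies below an outcome at $y$. The outcomes are the maximal complete labelings.*
2. *The join of compatible labelings admissible at $x$ is admissible at $x$. Hence distinct outcomes at $x$ are incompatible, and $|P_M(x)|\le|P_M(y)|$.*
3. *If $p$ is admissible at $x$ and $q\in P_M(x)$, then $p\sqsubseteq q$ iff $\mathrm{in}(p)\subseteq\mathrm{in}(q)$. Hence $\mathrm{in}$ maps $P_M(x)$ bijectively onto the maximal admissible sets at $x$.*

*Proof.* The operator $\Phi_x(p)$ is monotone in $x$ and $p$. In particular, $\Phi_x(p)$ is admissible whenever $p$ is, so outcomes are complete. Items 1 and 2 follow. For item 3, suppose $\mathrm{in}(p)\subseteq\mathrm{in}(q)$ and $p(h)=0$. Some attack on $h$ has its whole tail labeled $1$ by $x\cup p$, and hence by $x\cup q$. As $q$ is complete, $q(h)=0$. ∎

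For $B\subseteq A$, let $M[B]$ be the module with arguments $B$, inputs $I\cup(A\setminus B)$, and the attacks with head in $B$. We omit the labels of inputs that occur in no tail. A set $U\subseteq A$ is *uninfluenced* if no attack on $U$ has a tail meeting $A\setminus U$.

**Lemma 2.3.** *Let $U$ be uninfluenced.*

1. *We have $p\in P_M(x)$ iff $p|_U\in P_{M[U]}(x)$ and $p|_{A\setminus U}\in P_{M[A\setminus U]}(x\cup p|_U)$.*
2. *(Exchange.) Let $x\sqsubseteq y$, $p\in P_M(x)$, $q\in P_M(y)$, and $p|_U\sqsubseteq q|_U$. Then some outcome at $y$ lies above $p$ and agrees with $q$ on $U$.*

*Proof.* A labeling is admissible iff both of its restrictions are, and the second restriction stays admissible when the first grows. This gives item 1. For item 2, the labeling $q|_U\cup p|_{A\setminus U}$ is admissible at $y$ and lies above $p$. Any outcome above it agrees with $q$ on $U$, since $q|_U$ is maximal. ∎

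**Definition 2.4 (Simulation).** A module $N=(I,A',R')$ with $A\subseteq A'$ *simulates* $M=(I,A,R)$ if, for every $x$, restriction to $A$ maps $P_N(x)$ onto $P_M(x)$. The simulation is *faithful* if all these maps are bijections.

By Lemma 2.3, replacing an SCC of a SETAF by a simulation preserves the preferred extensions up to the new arguments, and does so bijectively if the simulation is faithful. Nothing weaker works in every context. Earlier SCCs can supply any input labeling, and later SCCs can distinguish all three labels.

An argument of an AF-module computes the negated disjunction of its attackers, and an argument attacked only by itself has the constant label $\mathsf u$. So every circuit over $\wedge,\vee,\neg,0,1,\mathsf u$ can be implemented by an AF-module of linear size and width 1. We use such circuits freely to connect modules.

## 3 Symmetric Components

We begin with components that do decompose.

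**Example 3.1.** Let $a,b,c$ attack each other. One two-cycle can decide between $c$ and "$a$ or $b$". In the latter case, a second one decides between $a$ and $b$. Each extension arises once. If we instead let $a$ and $b$ compete first and match the winner against $c$, then $\{c\}$ arises twice.

Let $G$ be a simple undirected graph on $V$, and let $\mathrm{mis}(G)$ be its set of maximal independent sets. The AF-module $M_G$ has the arguments $V$, mutual attacks along the edges, and an input $z_v$ attacking each $v$. We call $r_v=\neg x(z_v)$ the *request* of $v$.

Let $X=\{v\mid r_v=1\}$. The admissible sets are the independent subsets of $X$. So there is one outcome for each $J\in\mathrm{mis}(G[X])$, namely
$$v\mapsto\begin{cases}1&\text{if }v\in J,\\ 0&\text{if }r_v=0\text{ or }v\text{ has a neighbor in }J,\\ \mathsf u&\text{otherwise.}\end{cases}\tag{1}$$

A set $Y\subseteq V$ is *homogeneous* if every vertex outside $Y$ is adjacent to all of $Y$ or to none of it. We call $G$ *prime* if it has an edge and no homogeneous set $Y$ with $1<|Y|<|V|$. In particular, we count $K_2$ as prime.

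**Proposition 3.2.** *For every nonempty graph $G$, the module $M_G$ has a faithful simulation by an AF-module of polynomial size with at most $|V|-1$ non-singleton SCCs. Each of these is the symmetric AF of a prime induced subgraph of $G$.*

*Proof.* If $G$ is prime or edgeless, take $M_G$. Otherwise let $Y$ be homogeneous with $1<|Y|<|V|$. Contract $Y$ to a new vertex $y$. The resulting graph $G'$ is isomorphic to an induced subgraph of $G$.

By induction, take simulations of $M_{G'}$ and $M_{G[Y]}$. Give the first one the requests $r_v$ for $v\notin Y$ and $r_y=\bigvee_{v\in Y}r_v$. Give the second one the requests $r_v\wedge y$ for $v\in Y$, where $y$ stands for its label in the first.

Let $X'$ be the set of vertices of $G'$ with request $1$. A member of $\mathrm{mis}(G[X])$ is uniquely described by a set $J'\in\mathrm{mis}(G'[X'])$ together with, if $y\in J'$, a member of $\mathrm{mis}(G[X\cap Y])$. By Lemma 2.3, these descriptions correspond bijectively to the outcomes of the cascade.

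Outside $Y$, the labels agree with (1) by homogeneity. Inside $Y$ there are three cases.

- If $y=1$, no outside neighbor of $Y$ is accepted and the requests are unchanged.
- If $y=0$, then either all requests in $Y$ are $0$ or an outside neighbor of $Y$ is accepted. The cascade labels all of $Y$ with $0$.
- If $y=\mathsf u$, no outside neighbor of $Y$ is accepted. By maximality of $J'$, no request in $Y$ is $1$. So $v\in Y$ receives the label $r_v\wedge\mathsf u=r_v$.

In each case (1) holds. The size bounds follow from $(|V(G')|-1)+(|Y|-1)=|V|-1$. ∎

For the complete graph $K_n$ we obtain a cascade of at most $n-1$ two-cycles, which we call a *selector*. If some request is $1$, a selector picks any one such vertex, labels it $1$, and labels all other vertices $0$. Otherwise it picks nothing and labels each $v$ with $r_v$.

## 4 Two-Cycles Are Universal

Selectors can build a preferred extension one argument at a time. Some care is needed to reproduce the labels $0$ and $\mathsf u$, since a circuit cannot test whether its input is undecided.

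**Theorem 4.1.** *Every module $M$ with $k$ arguments is simulated by an AF-module of width at most 2 and size $2^k\cdot\mathrm{poly}(|M|)$, with at most $k(k-1)$ two-cycles.*

*Proof.* For $E\subseteq A$ and $t\in A\setminus E$, compute
$$o_{E,t}=\bigvee_{\substack{(T,t)\in R\\T\cap A\subseteq E}}\ \bigwedge_{z\in T\cap I}x(z),\qquad 
e_E=\bigwedge_{\substack{(T,a)\in R\\a\in E}}\Big(\bigvee_{z\in T\cap I}\neg x(z)\ \vee\bigvee_{t\in(T\cap A)\setminus E}o_{E,t}\Big).$$
Then $e_E=1$ iff $E$ is admissible at $x$. Moreover,

(∗) $e_E=0$ if some attack $(T,a)$ has $a\in E$, $T\cap A\subseteq E$, and all its inputs labeled $1$.

Take $k$ selectors on the vertex set $A$. The $j$-th has outputs $s_{j,a}$ and requests
$$r_{j,a}=\bigvee_{E\ni a}\Big(e_E\wedge\bigwedge_{i<j}\ \bigvee_{b\in E\setminus\{a\}}s_{i,b}\Big).$$
Suppose the first $j-1$ selectors picked $a_1,\dots,a_{j-1}$. Then $r_{j,a}=1$ iff $a$ is new and some admissible set contains $a_1,\dots,a_{j-1},a$. Once a selector picks nothing, no later request is $1$. So the possible sequences of picks $a_1,\dots,a_m$ are exactly the enumerations of the sets $\mathrm{in}(p)$ with $p\in P_M(x)$.

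Fix such a sequence and its outcome $p$. Compute
$$\alpha_a=\bigvee_j s_{j,a},\qquad \beta_a=\bigvee_{(T,a)\in R}\Big(\bigwedge_{z\in T\cap I}x(z)\wedge\bigwedge_{t\in T\cap A}\alpha_t\Big).$$
Then $\alpha_a=1$ iff $p(a)=1$, and $\beta_a=1$ iff $p(a)=0$.

We claim that $p(a)=0$ implies $\alpha_a=0$. For $j\le m$ we have $s_{j,a}=0$, since another argument was picked. For $j>m$ we have $s_{j,a}=r_{j,a}$, so consider the disjunct of $r_{j,a}$ for a set $E\ni a$. If $\mathrm{in}(p)\subseteq E$, it is $0$ by (∗). Otherwise some $a_i$ is not in $E$, and the conjunct with index $i$ is $0$. This proves the claim.

Finally, let the argument $a$ compute $\alpha_a\vee(\mathsf u\wedge\neg\beta_a)$. For each of the three values of $p(a)$, this equals $p(a)$. ∎

Applying the theorem to each SCC turns a SETAF of width $k$ into an AF of width at most 2 and size $2^k\cdot\mathrm{poly}$. No polynomial-time construction exists unless the polynomial hierarchy collapses. Indeed, skeptical preferred acceptance is $\Pi_2^P$-complete (Dunne and Bench-Capon 2002), while for width 2 it is in coNP by the verification result of Dvořák et al. (2022).

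## 5 Prime Components

The construction above represents an extension once for each ordering of its arguments. We now show that duplicates cannot always be avoided. For this we need a property that faithful simulations inherit.

**Definition 5.1 (Presentation).** A module $N$ *covers* a graph $H$ on $V$ if there are input labelings $x_X$ and maps $\mu_X\colon P_N(x_X)\to\mathrm{mis}(H[X])$, for all $X\subseteq V$, such that whenever $X\subseteq Y$:

- $x_X\sqsubseteq x_Y$, and
- $p\sqsubseteq q$ implies $\mu_X(p)\subseteq\mu_Y(q)$, for $p\in P_N(x_X)$ and $q\in P_N(x_Y)$.

It *presents* $H$ if these can be chosen with $\mu_V$ injective.

The module $M_G$ presents each induced subgraph of $G$: set the requests in $X$ to $1$ and all others to $\mathsf u$. If $M$ presents $H$, then so does every faithful simulation of $M$, by composing $\mu_X$ with restriction.

**Lemma 5.2.** *Let $N$ cover $H$, and let $X\subseteq Y$.*

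1. *If $\mu_X(p)\subseteq K\in\mathrm{mis}(H[Y])$, then some $q\in P_N(x_Y)$ above $p$ has $\mu_Y(q)=K$. In particular, every $\mu_Y$ is onto.*
2. *If $\mu_V$ is injective, then every $\mu_X$ is bijective. Writing $[X,J]=\mu_X^{-1}(J)$, we have $[X,J]\sqsubseteq[Y,K]$ iff $J\subseteq K$.*

*Proof.* (1) Let $Z=X\cup K$ and choose outcomes $p'$ at $x_Z$ and $q$ at $x_Y$ with $p\sqsubseteq p'\sqsubseteq q$. Maximality of $\mu_X(p)$ gives $\mu_Z(p')\cap X=\mu_X(p)$. Hence $\mu_Z(p')\subseteq K$, and equality holds by maximality. Thus $\mu_Y(q)\supseteq K$, and again equality holds. For surjectivity take $X=\emptyset$.

(2) Suppose $\mu_X(p)=\mu_X(p')$, and extend this set to $K\in\mathrm{mis}(H)$. By item 1, both $p$ and $p'$ lie below $\mu_V^{-1}(K)$. They are therefore compatible, and hence equal. The last assertion follows from item 1 and the definition. ∎

We use the following classical result (Gallai 1967; see Golumbic 1980, Chapter 5).

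**Theorem 5.3 (Gallai).** *Let $F$ be a set of edges of a prime graph. Suppose that $vw'\in F$ whenever $vw\in F$, $vw'$ is an edge, and $ww'$ is not an edge. Then $F$ is empty or contains all edges.*

Our main tool says that the first SCC to make any choice about a prime graph has to make the whole choice.

**Theorem 5.4.** *If a module $N$ presents a prime graph $H$, then $N[S]$ presents $H$ for some SCC $S$ of $N$.*

*Proof.* As $H$ has an edge, there are at least two outcomes at $x_V$. Order the SCCs topologically, and let $S$ be the first on which these outcomes do not all agree. Let $B$ be the union of the earlier SCCs, and let $U=B\cup S$. Both $B$ and $U$ are uninfluenced.

For outcomes at the same input, write $p\equiv q$ if they agree on $U$. By Lemmas 2.2(2) and 2.3(1), this holds as soon as they are compatible on $U$. Call an edge $vw$ *tied* if $[\{v,w\},\{v\}]\equiv[\{v,w\},\{w\}]$.

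*Claim 1. If $[X,J]\equiv[X,K]$, then every edge $vw$ with $v\in J$ and $w\in K$ is tied.*

By Lemma 5.2, the two outcomes at $x_{\{v,w\}}$ lie below $[X,J]$ and $[X,K]$, respectively. So they are compatible on $U$.

*Claim 2. If $vw$ is tied, $vw'$ is another edge, and $ww'$ is not an edge, then $vw'$ is tied.*

Let $X=\{v,w,w'\}$. Since $vw$ is tied, $[\{v,w\},\{w\}]$ lies below $[X,\{v\}]$ on $U$. The only outcome at $x_X$ above $[\{v,w\},\{w\}]$ is $[X,\{w,w'\}]$. By exchange, $[X,\{w,w'\}]\equiv[X,\{v\}]$. Now apply Claim 1.

*Claim 3. Some edge is not tied.*

Suppose all edges are tied. We show $[V,J]\equiv[V,K]$ for all $J,K\in\mathrm{mis}(H)$, which contradicts the choice of $S$. We use induction on $|K\setminus J|$, the case $J=K$ being trivial.

Choose $w\in K\setminus J$ and a neighbor $v\in J$ of $w$. Let $X=J\cup\{w\}$. The graph $H[X]$ has exactly two maximal independent sets: $J$, and the set $J'$ consisting of $w$ and its non-neighbors in $J$. Since $vw$ is tied, exchange gives $[X,J']\equiv[X,J]$, as in Claim 2.

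Extend $J'$ to $J''\in\mathrm{mis}(H)$. Then $[X,J]$ lies below $[V,J'']$ on $U$. The only outcome at $x_V$ above $[X,J]$ is $[V,J]$, so a second exchange gives $[V,J]\equiv[V,J'']$. Since $J''\supseteq(J\cap K)\cup\{w\}$, induction gives $[V,J'']\equiv[V,K]$. This proves Claim 3.

By Claims 2 and 3 and Theorem 5.3, no edge is tied. Any two distinct maximal independent sets are joined by an edge. So by Claim 1, restriction to $U$ is injective on every $P_N(x_X)$.

The module $N[B]$ has a single outcome at $x_V$. By Lemma 2.2 it has a single outcome $b_X$ at each $x_X$, and $b_X\sqsubseteq b_Y$ for $X\subseteq Y$. Hence restriction to $S$ is a bijection from $P_N(x_X)$ onto $P_{N[S]}(x_X\cup b_X)$. We transfer $\mu_X$ along this bijection.

It remains to check the order condition. Let $X\subseteq Y$, $p\in P_N(x_X)$, $q\in P_N(x_Y)$, and $p|_S\sqsubseteq q|_S$. Then $p|_U\sqsubseteq q|_U$. By exchange, some outcome above $p$ agrees with $q$ on $U$, and by injectivity it is $q$. Thus $\mu_X(p)\subseteq\mu_Y(q)$. ∎

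The *branching* of a module $N$ is the largest number of outcomes of $N[S]$, taken over all SCCs $S$ and all input labelings. By this measure Proposition 3.2 is optimal, even among simulations that use collective attacks.

**Theorem 5.5.** *Let $G$ be a graph with at least one edge. The least branching of a faithful simulation of $M_G$ is*
$$\max\{\,|\mathrm{mis}(H)|\ :\ H\text{ is a prime induced subgraph of }G\,\}.$$
*Moreover, $M_G$ has a faithful simulation of width at most 2 iff $G$ has no induced path on four vertices.*

*Proof.* Theorem 5.4 gives the lower bound. Proposition 3.2 gives the upper bound, since $|\mathrm{mis}(H[X])|\le|\mathrm{mis}(H)|$.

The path on four vertices is prime and has three maximal independent sets, while two arguments admit at most two outcomes by Lemma 2.2(3). Conversely, a graph on at least two vertices with no such induced path is disconnected or has a disconnected complement (Seinsche 1974). If it is prime, it is therefore $K_2$, and Proposition 3.2 applies. ∎

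## 6 Collective Attacks

With mitigated attacks, a module can present a prime graph that is much larger than its own set of arguments. We first construct such modules and then derive two consequences.

### 6.1 Large Prime Graphs in Small Components

Let $A_1,\dots,A_d$ be disjoint sets, called *blocks*, with $d\ge2$. For each $i$, let $W_i$ be an antichain of at least two subsets of $A_i$. Its members are *pieces*. A *tuple* is a set $w_1\cup\dots\cup w_d$ with $w_i\in W_i$, and it contains exactly one piece from each $W_i$.

The *tuple graph* has the pieces and the tuples as its vertices. Two vertices are adjacent iff no tuple contains their union. An independent set uses at most one piece per block, so its union lies in a tuple. The maximal independent sets thus correspond to the tuples, and the tuples themselves form a clique.

**Lemma 6.1.** *Every tuple graph is prime.*

*Proof.* Let $Y$ be homogeneous with $|Y|\ge2$. Any vertex adjacent to one member of $Y$ but not to another belongs to $Y$.

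Suppose $Y$ contains a piece $w$ and another vertex $y$. Some tuple $t\ne y$ contains $w$ but not $y$, so $t\in Y$. Repeating this with $t$ in place of $y$ yields a second tuple. Hence $Y$ contains two tuples in any case.

If two tuples in $Y$ use different pieces $w,w'\in W_i$, then $w,w'\in Y$. Consequently all tuples containing $w$ are in $Y$. For $j\ne i$, these tuples use every piece of $W_j$. The same step for block $j$ puts all tuples into $Y$, and then all pieces. ∎

The modules below have one input $z_v$ for each vertex $v$ of a tuple graph $H$. Let $x_X(z_v)=1$ for $v\in X$, and $x_X(z_v)=\mathsf u$ otherwise.

**Lemma 6.2.** *Suppose that, for every $X$, the admissible sets at $x_X$ are exactly the unions of independent subsets of $X$. Then the module presents $H$.*

*Proof.* Put $\mu_X(p)=\{v\in X\mid v\subseteq\mathrm{in}(p)\}$. This set is independent and has union $\mathrm{in}(p)$. It is maximal, because adding a vertex would give a larger admissible set. The order condition is immediate. Finally, $\mu_V(p)$ determines $\mathrm{in}(p)$ and hence $p$. ∎

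**Proposition 6.3.**

1. *For $k\ge4$, let $|A_1|=k-2$ and $|A_2|=2$, and let $W_i$ consist of all subsets of $A_i$ of size $\lfloor|A_i|/2\rfloor$. The tuple graph is presented by a module $Q_k$ with $k$ arguments.*
2. *For $m,d\ge2$, take $d$ blocks of size $m$, with the singletons as pieces. The tuple graph is presented by a module $Q_{m,d}$ with $2md$ arguments and tails of size at most $d$.*

*Proof.* In both cases we check the condition of Lemma 6.2.

(1) The arguments are $A_1\cup A_2$. For each vertex $v$ and each $h\notin v$ in a block that meets $v$, there is an attack $(v\cup\{z_v\},h)$.

For $v\in X$, label the members of $v$ with $1$, the rest of the blocks meeting $v$ with $0$, and everything else with $\mathsf u$. The labels $0$ are justified by the attacks from $v$. An attack on $h\in v\cap A_i$ has in its tail a piece of $W_i$ that omits $h$. This piece differs from $v\cap A_i$, so it contains an argument labeled $0$. The labeling is therefore admissible. Non-adjacent vertices give compatible labelings, so all the required unions are admissible.

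Conversely, let $p$ be admissible at $x_X$, and let $J=\{v\in X\mid v\subseteq\mathrm{in}(p)\}$. If $v\in J$ meets $A_i$, its attacks force $\mathrm{in}(p)\cap A_i=v\cap A_i$. So $J$ is independent.

Now let $h\in\mathrm{in}(p)\cap A_i$. Some $w\in W_i$ omits $h$, and the attack $(w\cup\{z_w\},h)$ must have a tail member labeled $0$. No input is $0$, so some argument of $A_i$ is $0$. This requires a vertex $v\in J$ meeting $A_i$, and then $h\in v$. Thus $\mathrm{in}(p)=\bigcup J$.

(2) Distinct arguments of the same block attack each other. Each block argument $a$ has a *guard* $g_a$, which attacks $a$ and itself. For a piece $v=\{a\}$ we add the attack $(\{a,z_v\},g_a)$. For a tuple $v$ and $a\in v$ we add the attack $((v\setminus\{a\})\cup\{z_v\},g_a)$.

For $v\in X$, take the labeling from part 1 and also label the guards of the members of $v$ with $0$. It is admissible, and non-adjacent vertices again give compatible labelings.

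Conversely, an admissible $p$ accepts no guard and at most one argument per block. If it accepts $a$, then $p(g_a)=0$. This requires some $v\in X$ with $a\in v\subseteq\mathrm{in}(p)$. So $\mathrm{in}(p)$ is the union of an independent subset of $X$. ∎

### 6.2 The Hierarchy Is Strict at Every Level

Three arguments need a separate obstruction. We move the inputs around a closed loop along which two outcomes trade places, and show that two-cycles cannot imitate this.

**Lemma 6.4.** *Let $Q_3$ have arguments $a,b,c$ and, for all distinct $s,t\in\{a,b,c\}$, an input $z_{st}$ and an attack $(\{s,z_{st}\},t)$. Then $Q_3$ has no faithful simulation of width at most 2.*

*Proof.* Suppose $N$ is one. Fix a topological order of its SCCs, and mark one argument in each SCC of size two. If $N$ has exactly two outcomes at $x$, let $S$ be the first SCC on which they differ. By Lemma 2.2(3), $S$ has two arguments and each outcome accepts a different one. Call the outcome that accepts the marked argument *marked*.

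Let $x\sqsubseteq y$ both have exactly two outcomes. Let $p$ be the marked outcome at $x$, let $p'$ be the other, and choose outcomes $q\sqsupseteq p$ and $q'\sqsupseteq p'$ at $y$. Since $p|_S$ and $p'|_S$ are incompatible, $q$ and $q'$ differ on $S$. By exchange, some outcome at $y$ above $p'$ agrees with $q$ on all SCCs before $S$. It cannot be $q$, so it is $q'$. Hence $q$ is marked. So the marked outcome at $x$ lies below the marked outcome at $y$.

Let $x_{st}$ set $z_{st}=z_{ts}=1$ and all other inputs to $0$. Let $m_{st}\in\{s,t\}$ be the argument accepted by the marked outcome at $x_{st}$. Pass from $x_{ab}$ to $x_{bc}$ by changing, in this order, $z_{bc}$ to $1$, $z_{cb}$ to $1$, $z_{ab}$ to $0$, and $z_{ba}$ to $0$. Make each change in two steps through $\mathsf u$, so that consecutive input labelings are comparable. Throughout this path:

- $z_{ac}=z_{ca}=0$;
- at least one of $z_{ab},z_{cb}$ is $1$;
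- $z_{sb}\ne0$ implies $z_{bs}=1$, for $s\in\{a,c\}$.

So in $Q_3$ the sets $\{a,c\}$ and $\{b\}$ are admissible, and $\{a,b,c\}$ is not. Any two admissible labelings that accept $b$ are compatible, because the value of $\Phi$ at $a$ and $c$ depends only on the label of $b$. There are thus exactly two outcomes, one with $b=0$ and one with $b=1$. By faithfulness the same holds in $N$.

The label of $b$ in the marked outcome is therefore constant along the path, which gives $m_{ab}=b\Leftrightarrow m_{bc}=b$. Rotating the names gives $m_{bc}=c\Leftrightarrow m_{ca}=c$ and $m_{ca}=a\Leftrightarrow m_{ab}=a$. Together these yield $m_{ab}=b\Leftrightarrow m_{ab}=a$, a contradiction. ∎

For larger $k$ we use Sperner's theorem (Sperner 1928). An antichain of subsets of an $m$-set has at most $\binom m{\lfloor m/2\rfloor}$ members. For even $m$, only the family of all $m/2$-subsets attains this bound.

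**Theorem 6.5.** *For every $k\ge2$, some module with $k$ arguments has no faithful simulation of width less than $k$.*

*Proof.* For $k=2$ take $M_{K_2}$, since a module of width 1 has only one outcome at each input. For $k=3$ take $Q_3$.

For $k\ge4$, suppose $Q_k$ has such a simulation $N$. By Theorem 5.4, some $N[S]$ with $|S|\le k-1$ presents the tuple graph of $Q_k$. Its maximal admissible sets at the input for $V$ form an antichain of size
$$n=2\binom{k-2}{\lfloor(k-2)/2\rfloor}.$$

If $k=2r+2$, then $n=2\binom{2r}r>\binom{2r+1}r$, contradicting Sperner's theorem.

If $k=2r+1$, then $r\ge2$ and $n=\binom{2r}r$. So $|S|=2r$, and the antichain consists of all $r$-subsets of $S$. Take $w\in W_1$ and the outcome $p=[\{w\},\{w\}]$ of $N[S]$. Exactly two tuples contain $w$. By Lemmas 5.2(2) and 2.2(3), exactly two $r$-subsets of $S$ contain $\mathrm{in}(p)$. But the number of $r$-subsets of a $2r$-set that contain a given set is $0$, $1$, or at least $r+1\ge3$. ∎

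### 6.3 Replacing Collective Attacks by Simple Ones

Let $\mathrm{af}(k)$ be the least number $w$ such that every module with at most $k$ arguments has a faithful simulation by an AF-module of width at most $w$. Define $\mathrm{af}_d(k)$ in the same way for modules whose tails, counting inputs, have size at most $d$.

The lower bounds rest on the fact that an AF-module receives only one label per argument from its context.

**Lemma 6.6.** *An AF-module that presents a graph with a clique of size $n\ge2$ has at least $n$ arguments.*

*Proof.* For an argument $a$, let $\lambda_X(a)$ be the disjunction of $x_X(z)$ over the inputs $z$ attacking $a$. The labeling $\lambda_X$ determines $\Phi_{x_X}$, and it is $\sqsubseteq$-monotone in $X$.

Take subsets $\emptyset=X_0\subset X_1\subset\dots\subset X_n$ of the clique with $|X_j|=j$. For $j\ge1$ there are exactly $j$ outcomes at $x_{X_j}$. The outcomes for $X_0$ and $X_1$ also differ, since only the former lies below both outcomes for $X_2$. Hence $\lambda_{X_0}\sqsubset\dots\sqsubset\lambda_{X_n}$. Along this chain each coordinate changes at most once. ∎

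**Theorem 6.7.** *For every fixed $d\ge2$ we have $\mathrm{af}_d(k)=\Theta(k^d)$. For $k\ge4$,*
$$\tfrac12\binom k{\lfloor k/2\rfloor}\ \le\ \mathrm{af}(k)\ \le\ k2^k+2k .$$

*Proof.* Let $M$ present a tuple graph with $n$ tuples. By Lemma 6.1, Theorem 5.4, and Lemma 6.6, every faithful simulation of $M$ by an AF-module has an SCC of size at least $n$. For $k\ge4d$, the module $Q_{m,d}$ with $m=\lfloor k/(2d)\rfloor$ gives $n=m^d$. The module $Q_k$ gives
$$n=2\binom{k-2}{\lfloor(k-2)/2\rfloor}\ge\tfrac12\binom k{\lfloor k/2\rfloor}.$$

For the upper bounds we adapt the standard translation of attacks into arguments (see Polberg 2017). For each $a\in A$, add an argument $\bar a$ attacked by $a$. Let $(C,h)$ range over the pairs such that $C=T\cap A$ for some attack $(T,h)$, and compute from the inputs
$$f_{C,h}=\bigvee_{\substack{(T,h)\in R\\T\cap A=C}}\ \bigwedge_{z\in T\cap I}x(z).$$
Replace the original attacks by arguments $y_{C,h}$. The argument $y_{C,h}$ attacks $h$, and it is attacked by $\neg f_{C,h}$ and by all $\bar t$ with $t\in C$.

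In a complete labeling, $\bar t=\neg t$ and $y_{C,h}=f_{C,h}\wedge\bigwedge_{t\in C}t$. By distributivity, the remaining conditions say that the restriction to $A$ is complete in $M$. The new labels are monotone functions of the old ones. So restriction is an order isomorphism on complete labelings, and the simulation is faithful by Lemma 2.2(1).

Only the arguments $a$, $\bar a$, and $y_{C,h}$ can lie in non-singleton SCCs, and there are at most $2k+k2^k$ of them. If tails have size at most $d$, then $|C|=d$ implies $f_{C,h}=1$, so one argument can serve all heads for such a set $C$. The width is then at most
$$2k+\binom kd+k\sum_{j<d}\binom kj=O(k^d).\qquad\blacksquare$$

## 7 Relaxing the Requirements

Our lower bounds assume a one-to-one correspondence and allow undecided inputs. We examine both assumptions. First, tolerating a bounded number of duplicates per extension does not rescue small widths.

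**Theorem 7.1.** *Let $M$ present a graph $H$ with $n$ maximal independent sets, and suppose that no module of width at most $w$ presents $H$. Let $N$ have width at most $w$ and simulate the disjoint union of $\ell$ copies of $M$. At some input where this union has $n^\ell$ outcomes, $N$ has at least $(n+1)^\ell$. The same holds if both the assumption and $N$ are restricted to AF-modules.*

*Proof.* Let $y_j$ give the input $x_V$ to the first $j$ copies and $x_\emptyset$ to the others. Distinct outcomes at $y_{j-1}$ have no common upper bound. So it suffices to show that each $p\in P_N(y_{j-1})$ lies below at least $n+1$ outcomes at $y_j$.

Let $y(X)$ arise from $y_{j-1}$ by giving $x_X$ to copy $j$. Let $D=p^{-1}(\mathsf u)$, and supply $N[D]$ with $y(X)$ and the decided labels of $p$. This is the analogue for modules of the reduct of Dvořák et al. (2022).

For labelings above $p$, the admissibility conditions outside $D$ hold by monotonicity. The outcomes of $N[D]$ therefore correspond to the outcomes of $N$ at $y(X)$ above $p$. Restricting these to copy $j$ and applying $\mu_X$ shows that $N[D]$ covers $H$.

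The width of $N[D]$ is at most $w$, so it does not present $H$. The map for $X=V$ is thus not injective, and it is onto by Lemma 5.2(1). Its domain has at least $n+1$ elements. ∎

For instance, a simulation of width 2 for $\ell$ disjoint paths on four vertices needs at least $4^\ell$ outcomes to represent $3^\ell$.

Second, undecided inputs are the only source of the obstructions.

**Proposition 7.2.** *For every module $M$ there is an AF-module $N$ of width at most 2 such that restriction is a bijection $P_N(x)\to P_M(x)$ for all $x\in\{0,1\}^I$.*

*Proof.* For each labeling $p$ of $A$, let a Boolean circuit compute the request $r_p\in\{0,1\}$ stating whether $p\in P_M(x)$. Feed these requests into one selector with outputs $s_p$. It picks exactly one $p\in P_M(x)$ and sets all other outputs to $0$. Let each $a\in A$ compute $\bigvee_p(s_p\wedge p(a))$. ∎

In particular, our lower bounds do not cover global translations that re-encode undecided arguments by decided ones.

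## 8 Conclusion

Under preferred semantics, every SCC can be replaced by a cascade of two-cycles if duplicates are allowed. For faithful replacement, each additional argument adds expressive power, and collective attacks can make components exponentially smaller than AFs permit. As a consequence, faithfully replacing each SCC by an AF does not preserve the parameter of the $2^k$ verification bound for SETAFs. Our examples for this gap work by switching attacks between mitigated and unmitigated.

A related problem in concurrency theory is the removal of confusion from Petri nets, where Bruni, Melgratti, and Montanari (2019) group conflicting transitions into cells that are resolved atomically. Theorem 5.4 shows that, in our setting, atomic resolution of prime graphs is forced.

Two questions remain open. The bounds on $\mathrm{af}(k)$ differ by a factor of order $k^{3/2}$. We also lack a characterization of all modules with a faithful simulation of width 2, which would have to account for loops like the one in Lemma 6.4.
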